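# Hardness of Neural Min-Max Games: The Role of Rank & Output Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Vlatakis-Gkaragkounis show that alternating gradient descent–ascent solves hidden strongly convex–concave games while both players' Jacobians keep full rank. We prove that losing one singular value per player defeats every algorithm, even if the goal is only a stationary point. Fix any latent game in their class with nonzero coupling and at least two outputs per player. Finding a stationary point to inverse-polynomial accuracy is PPAD-hard when the players choose inputs to two-layer GeLU networks in which all outputs but one are affine. For black-box maps it takes exponentially many queries. Every other latent game in the class admits a polynomial algorithm. The main tool is a reduction from general smooth min-max problems to games $f(x)+x_1y_1-g(y)$, whose players interact through a single product.

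## 1 Introduction

Smooth min-max optimization is intractable in general. Finding an approximate stationary point over a product of cubes is PPAD-hard [2, 4] and takes exponentially many queries [3]. A theory of games between neural networks must therefore identify

<p align="center"><i>which structural features separate these games from the hard instances.</i></p>

**Hidden convexity.** One candidate is that the payoff is often convex–concave in the networks' outputs [8, 16]. Patel and Vlatakis-Gkaragkounis [14] use this structure to prove linear convergence of alternating gradient descent–ascent (AltGDA) for wide, randomly initialized two-layer networks. Width and initialization serve to keep both Jacobians of full rank. This gives the two-sided Polyak–Łojasiewicz (PŁ) condition of [17].

**Partial rank collapse.** The authors of [14] identify the rank hypothesis as the fragile part of the approach. They anticipate that some architectures encode hard instances (Appendix H.3) and ask which hidden games are tractable (Appendix I.1).

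There are reasons to expect a mild loss of rank to be harmless. In minimization, gradient descent finds a stationary point whatever the rank. Moreover, players with few outputs exchange only a few numbers, whereas the instances in [2, 3, 4] couple a growing number of variables. We ask:

> *How much rank can the players lose, and how many outputs can they have, before a hidden strongly convex–concave game becomes intractable?* (★)

### 1.1 Setting and Main Contribution

We study the separable model of [14]:

$$
\min_\theta\max_\phi\ \mathcal L(\theta,\phi):=L(F(\theta),G(\phi)),\qquad L(u,v)=I_1(u)+u^\top Av-I_3(v). \tag{1}
$$

Here $I_1,I_3$ are smooth and strongly convex. The smooth maps $F,G$ have at most $d$ unconstrained inputs and have $k_F,k_G$ outputs. The *input-optimization game* of [14] takes $F,G$ to be two-layer networks and $I_1,I_3$ to be multiples of $\|\cdot\|^2$.

**Informal Theorem** (Theorem 3.4, Proposition 3.5). *Fix a latent game $L$, and consider finding a point with $\|\nabla\mathcal L\|\le1/\mathrm{poly}(d)$.*

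- *If $A=0$, or one player has a single output, or one Jacobian has uniformly full rank, then polynomially many queries suffice.*
- *If $A\ne0$ and $k_F,k_G\ge2$, the problem is PPAD-hard for two-layer networks and needs $2^{d^{\Omega(1)}}$ queries for black-box maps. This holds even when each Jacobian has all but one of its singular values at least $1$, everywhere.*

In particular, the input-optimization game of [14] is hard in the worst case for every nonzero $2\times2$ payoff matrix and every positive regularization strength.

**A byproduct: rank-one coupling is universal.** The proof reduces smooth min-max problems on cubes to games with a single cross term. The dimension only doubles, and each query is simulated by one query (Theorem 3.2). Consequently, the PPAD-hardness of quadratic min-max optimization [4] persists when just one monomial involves both players (Corollary 3.3).

### 1.2 Challenges and Our Approach: Hardness Through One Scalar

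The two players of a hard instance must exchange many numbers, and we allow only one in each direction. We therefore give the whole instance, including its maximizing variables, to the minimizer. This creates easy stationary points, such as local minima. The opponent must exclude all of them while seeing one scalar.

- **Interlocking spirals.** We construct a quartic $q$ such that the stationary points of $q(x)+t\langle b,x\rangle$, plotted in the plane $(\langle b,x\rangle,t)$, form a double spiral. The opponent uses the same quartic, and its spiral is rotated by a right angle. The radius is strictly monotone along each arm, so the spirals meet only at the center.
- **Planting.** At the center, half of the eigenvalues of $\nabla^2q$ are negative. We insert a small copy of the hard instance there and use the negative directions as its maximizing variables.
- **Two outputs.** One output carries the exchanged scalar and another carries the player's own landscape. A rescaling embeds this game in any prescribed latent game.

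## 2 Preliminaries

**Latent game.** Norms are Euclidean or spectral, and $\sigma_j$ is the $j$-th largest singular value. We fix $L$ as in (1). Its field $V=(\nabla_uL,-\nabla_vL)$ is $\ell$-Lipschitz and $\mu$-strongly monotone for some $\ell,\mu>0$, and is therefore a bijection. Implicit constants may depend on $L$. For statements about running time, we assume that $V$ can be evaluated in polynomial time.

**Maps and networks.** A map $F$ is *$B$-regular*, for $B\ge1$, if $\|F(0)\|\le B$ and both $F$ and its Jacobian $\nabla F$ are $B$-Lipschitz. A *two-layer network* is a map $W_2\psi(W_1\theta+w_0)$, where $\psi(s)=s\Pr[\mathcal N(0,1)\le s]$ is GeLU. Since $\psi(s)-\psi(-s)=s$, networks represent affine functions exactly.

The bias $w_0$ amounts to freezing one input at $1$. It is needed because otherwise $F(0)=G(0)=0$, and the origin solves the regularized bilinear game.

**Solution concept.** A point is *$\epsilon$-stationary* if the gradient there has norm at most $\epsilon$. Saddle points are stationary. Without the rank hypothesis the converse can fail, so our lower bounds concern the weaker requirement.

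**Source of hardness.** Let $m=2n$ and $\Sigma=\mathrm{diag}(\mathrm{Id}_n,-\mathrm{Id}_n)$. A *$\gamma$-solution* of a smooth function $h$ on $[0,1]^m$ is a point $z$ of the cube with

$$
\Sigma_{jj}\,\partial_jh(z)\,(z_j-z_j')\le\gamma\qquad\text{for all }j\text{ and all }z_j'\in[0,1].
$$

Exact solutions exist by Brouwer's theorem. We use two results of Bernasconi, Castiglioni, Celli and Hollender.

**Fact 2.1.** *For some $\gamma=1/\mathrm{poly}(n)$:*

*(a) [4, Theorem 4.1] Finding a $\gamma$-solution of a quadratic polynomial with coefficients in $[-1,1]$ is PPAD-hard.*

*(b) [3, Theorem 6.1] Suppose that $|h|\le1$ and that $h,\nabla h$ are $1$-Lipschitz. A deterministic algorithm needs $2^{n^{\Omega(1)}}$ queries to $(h,\nabla h)$ to find a $\gamma$-solution in the worst case.*

We call these instances of *type (a)* and *type (b)*.

## 3 Our Results

### 3.1 Rank-One Min-Max Games

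For $j=1,\dots,m$, set

$$
\vartheta_j=\frac{(2j-1)\pi}{2m},\qquad D=\mathrm{diag}(\cot\vartheta_j),\qquad b_j=\frac1{\sqrt m\,\sin\vartheta_j}.
$$

For $x,y\in\mathbb R^m$, define

$$
q(x)=\tfrac12x^\top Dx+\tfrac14\|x\|^4,\qquad \mathcal Q(x,y)=q(x)+\langle b,x\rangle\langle b,y\rangle-q(y).
$$

The origin is a saddle of $q$ with $n$ negative directions, and $q$ has other critical points. The rank-one coupling leaves only the origin, with a polynomial margin.

**Lemma 3.1** (Error bound). *For all $x,y$, we have $\|(x,y)\|\le8m^2\,\|\nabla\mathcal Q(x,y)\|$.*

Hence, after any small perturbation of the gradient, all stationary points remain near the origin.

**Theorem 3.2** (Reduction to rank one). *From an instance $h$ of type (a) or (b), one can construct $\delta=1/\mathrm{poly}(n)\le 1$ and $f:\mathbb R^m\to\mathbb R$, with $\|\nabla f-\nabla q\|\le2m\delta$, such that every $\delta^3$-stationary point of*

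$$
\mathcal H(x,y)=f(x)+\langle b,x\rangle\langle b,y\rangle-q(y)
$$

*yields a $\gamma$-solution of $h$. Evaluating $(f,\nabla f)$ takes polynomial time for type (a) and one query for type (b).*

After a linear change of each player's variables, the cross term is $x_1y_1$.

**Corollary 3.3** (One cross monomial). *Finding a solution to inverse-polynomial accuracy is PPAD-complete for quadratic polynomials on the cube in which only one monomial involves both players.*

### 3.2 Hard Hidden Games

**Theorem 3.4** (Main theorem). *Fix any $L$ as in (1) with $A\neq0$ and $k_F,k_G\ge2$. Consider $\mathrm{poly}(d)$-regular maps $F,G$ such that $\mathcal L$ has a stationary point, all outputs but one of each map are affine, and*

$$
\sigma_{k_F-1}(\nabla F(\theta))\ge1,\qquad\sigma_{k_G-1}(\nabla G(\phi))\ge1\qquad\text{for all }\theta,\phi. \tag{2}
$$

*There is $\epsilon=1/\mathrm{poly}(d)$ for which the following hold.*

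*(i) Finding an $\epsilon$-stationary point is PPAD-hard, even if $F,G$ are two-layer networks of polynomial width with polynomially bounded weights.*

*(ii) A deterministic algorithm that knows $L$ and queries $F,G,\nabla F,\nabla G$ needs $2^{d^{\Omega(1)}}$ queries. This holds even if the maps attain the saddle point of $L$, so that (1) has an exact Nash equilibrium.*

### 3.3 Tractable Hidden Games

The conditions on $A$, on the output dimensions and on the rank in Theorem 3.4 are all sharp.

**Proposition 3.5.** *Let $F,G$ be $B$-regular. An $\epsilon$-stationary point can be found with $\mathrm{poly}(B,1/\epsilon)$ queries in each of these cases:*

1. *$A=0$.*
2. *$k_F=1$ or $k_G=1$.*
3. *$\sigma_{k_F}(\nabla F)\ge1/B$ everywhere, or $\sigma_{k_G}(\nabla G)\ge1/B$ everywhere.*

The first case is immediate, and the third is essentially the known nonconvex–PŁ guarantee [12]. We include them to complete the classification.

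## 4 Conclusion & Future Directions

The results answer (★) for every separable latent game.

| Hypothesis | Goal | Complexity |
|---|---|---|
| Both Jacobians have full rank | Saddle point | Linear convergence [14, 17] |
| One Jacobian has full rank | Stationary point | Polynomial [12] |
| $A=0$, or one player has one output | Stationary point | Polynomial |
| Any other latent game, with one singular value lost per player | Stationary point | PPAD-hard; $2^{d^{\Omega(1)}}$ queries |

Our lower bounds are worst-case and do not conflict with the guarantees of [14] for random networks. They show that strong regularization, low output dimension and nearly full rank cannot together replace the full-rank hypothesis. We do not address constant accuracy or randomly perturbed weights.

## A Further Discussion of Prior Work

**Hidden games.** Cycling and spurious equilibria in hidden bilinear games were exhibited in [16]. Convergence results assume separately parametrized outputs with a safe initialization [8], well-conditioned Jacobians [14, 15], or sufficient progress on surrogate losses [7]. Mourrat [11] shows that the single-timescale flow can fail under the two-sided PŁ condition. The negative results in [11, 16] concern particular dynamics. The oracle lower bound in [13] concerns nonconvex–PŁ games and is polynomial.

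**Complexity of min-max optimization.** Hardness was first proved under joint constraints [6], then under product constraints [2, 3], and then for low-degree polynomials and team games [1, 4]. The results of [3, 4] are closest to ours, and we use them as black boxes. The planar hardness in [9] requires very high accuracy, since grid search solves planar problems to inverse-polynomial accuracy. We know of no earlier inverse-polynomial hardness result for rank-one coupling, or for hidden games with two outputs.

**Borrowed tools.** The matrix $T$ below is a discrete Volterra operator, a case of the classical triangular model for operators with rank-one imaginary part [5]. Parametrizing stationary points by the shift in $D+\lambda\,\mathrm{Id}$ is standard for trust-region problems [10]. The threshold variables in the proof of Corollary 3.3 follow the degree-reduction idea of [4].

## B Proofs for the Quartic Game

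The next lemma shows that the two exchanged scalars determine each player's norm, by the same formula for both players.

**Lemma B.1.** *We have $\|b\|=\sqrt m$. For every real $\lambda$, the matrix $M_\lambda=D+\lambda\,\mathrm{Id}+\mathrm i\,bb^\top$ is invertible, and*

$$
\|M_\lambda^{-1}\|\le\frac{2m}{\sqrt{1+\lambda^2}},\qquad\|M_\lambda^{-1}b\|=\sqrt{\frac m{1+\lambda^2}}.
$$

*Proof.* Index $\mathbb C^m$ by $0,\dots,m-1$. Let $S$ be the nilpotent shift $e_p\mapsto e_{p+1}$, with $Se_{m-1}=0$. Then

$$
T:=\mathrm i(\mathrm{Id}+S)(\mathrm{Id}-S)^{-1}=H+\mathrm i\,\mathbf 1\mathbf 1^\top,\qquad H_{pl}=\mathrm i\,\mathrm{sgn}(p-l).
$$

Put $\zeta=e^{2\mathrm i\vartheta_j}$ and $v_j=(\zeta^p)_p/\sqrt m$. These vectors are orthonormal. Since $\zeta^m=-1$, summing geometric series gives

$$
Hv_j=\mathrm i\,\frac{\zeta+1}{\zeta-1}\,v_j=\cot\vartheta_j\,v_j,\qquad|\mathbf 1^\top v_j|=\frac{2}{\sqrt m\,|\zeta-1|}=b_j.
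$$

Adjusting the phases of the $v_j$ gives a unitary change of basis that takes $H$ to $D$ and $\mathbf 1$ to $b$. It takes $T+\lambda\,\mathrm{Id}$ to $M_\lambda$. With $\omega=(\lambda-\mathrm i)/(\lambda+\mathrm i)$, we have

$$
(T+\lambda\,\mathrm{Id})^{-1}=\frac1{\lambda+\mathrm i}\sum_{p=0}^{m-1}\omega^pS^p\,(\mathrm{Id}-S).
$$

Both estimates follow from $|\omega|=1$ and $(\mathrm{Id}-S)\mathbf 1=e_0$. ∎

**Proof of Lemma 3.1.** Write $s=\langle b,x\rangle$, $t=\langle b,y\rangle$, $\lambda=\|x\|^2$, $\lambda'=\|y\|^2$ and $\eta=\|\nabla\mathcal Q\|$. Set

$$
r=\nabla_x\mathcal Q=Dx+\lambda x+tb,\qquad r'=-\nabla_y\mathcal Q=Dy+\lambda'y-sb.
$$

Then $M_\lambda x=r+(\mathrm is-t)b$ and $M_{\lambda'}y=r'+(s+\mathrm it)b$. The two coefficients of $b$ have the same modulus. For $\Gamma(\lambda)=\sqrt{\lambda(1+\lambda^2)}$, Lemma B.1 gives

$$
\big|\Gamma(\lambda)-\sqrt{m(s^2+t^2)}\big|\le2m\|r\|,\qquad\big|\Gamma(\lambda')-\sqrt{m(s^2+t^2)}\big|\le2m\|r'\|.
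$$

Hence $|\Gamma(\lambda)-\Gamma(\lambda')|\le3m\eta$. Since $\Gamma'(\lambda)=(1+3\lambda^2)/(2\Gamma(\lambda))\ge\sqrt\lambda$ for $\lambda>0$, it follows that

$$
|\lambda-\lambda'|\,\min(\|x\|,\|y\|)\le3m\eta.
$$

Now let $z=x-\mathrm iy$. Direct substitution gives

$$
M_\lambda z=r-\mathrm ir'-\mathrm i(\lambda-\lambda')y,\qquad M_{\lambda'}z=r-\mathrm ir'+(\lambda'-\lambda)x.
$$

One of these vectors has norm at most $\eta+3m\eta\le4m\eta$. Lemma B.1 then gives $\|z\|\le8m^2\eta$. ∎

## C Proofs for Rank-One Min-Max Games

A *ridge sum* is a sum of polynomially many terms $\varphi(\langle w,\cdot\rangle)$ with $\|w\|\le\mathrm{poly}(n)$. We require $\varphi'$ to be computable in polynomial time, with size and Lipschitz constant at most $\mathrm{poly}(n,R)$ on $[-R,R]$. Quadratic polynomials with polynomially bounded coefficients are ridge sums, and so is $q$, because

$$
4st=(s+t)^2-(s-t)^2,\qquad12s^2t^2=(s+t)^4+(s-t)^4-2s^4-2t^4.
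$$

We first extend the source instance to all of $\mathbb R^m$.

**Lemma C.1.** *One can construct $\tilde h:\mathbb R^m\to\mathbb R$ and $\kappa=1/\mathrm{poly}(n)\le 1$ such that $\tilde h,\nabla\tilde h$ are $1$-Lipschitz and every $3\kappa$-solution of $\tilde h$ yields a $\gamma/2$-solution of $h$. For type (a), $\tilde h$ is a ridge sum. For type (b), $|\tilde h|\le1$, one query evaluates $(\tilde h,\nabla\tilde h)$, and $\partial_j\tilde h(z)=0$ unless $z_j\in[-1,2]$.*

*Proof.* For type (a), write $h$ as an affine function plus multiples of squares $(z_i\pm z_j)^2$. Continue each square by its tangent lines outside $[-2,2]$. This leaves $h$ unchanged on the cube.

For type (b), assume $\gamma\le1$ and set $\varsigma(t)=\gamma/4+(1-\gamma/2)t$ on $[0,1]$. Let $\varsigma'$ fall linearly to zero over an interval of length $\gamma/4$ on each side and vanish beyond. Then $\varsigma$ takes values in $[0,1]$. Use $h\circ\varsigma$, with $\varsigma$ applied coordinatewise. Every point of $[0,1]$ is within $\gamma/4$ of $\varsigma([0,1])$. Hence a $\gamma/4$-solution $z$ of $h\circ\varsigma$ gives the $\gamma/2$-solution $\varsigma(z)$ of $h$.

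In both cases, divide the function and the tolerance by a large enough polynomial. ∎

**Proof of Theorem 3.2.** Let $\Pi$ be the projection onto $[0,1]^m$, and let $\Lambda=|D|^{1/2}$. We have

$$
D=\Lambda\Sigma\Lambda,\qquad\|D\|,\|D^{-1}\|\le m,\qquad b^\top D^{-1}b=0.
$$

The last identity holds because $j\mapsto m+1-j$ preserves $b_j$ and negates $D_{jj}$. Define

$$
P(z)=\kappa\tilde h(z)-\sum_j\Sigma_{jj}\int_0^{z_j}\min(1,\max(0,a))\,da,\qquad f(x)=q(x)+\delta^2P(\Lambda x/\delta).
$$

Then $\nabla P(z)=\kappa\nabla\tilde h(z)-\Sigma\Pi z$ has norm at most $2\sqrt m$, so $\|\nabla f-\nabla q\|\le2m\delta$. For type (a), $f$ is a ridge sum.

Suppose that $\|\nabla\mathcal H(x,y)\|\le\delta^3$. Then $\|\nabla\mathcal Q\|\le3m\delta$, and Lemma 3.1 gives $\|(x,y)\|\le24m^3\delta$. Put $z=\Lambda x/\delta$, $s=\langle b,x\rangle$ and $t=\langle b,y\rangle$. Dropping the cubic terms of $\nabla q$ leaves

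$$
\|\delta\Lambda(\Sigma z+\nabla P(z))+tb\|\le\mathcal E,\qquad\|Dy-sb\|\le\mathcal E,
$$

where $\mathcal E=\delta^3+(24m^3\delta)^3$. Since $t=\langle D^{-1}b,\,Dy-sb\rangle$, we have $\|tb\|\le m^2\mathcal E$. Therefore

$$
\|\kappa\Sigma\nabla\tilde h(z)+z-\Pi z\|=\|\Sigma z+\nabla P(z)\|=O(m^{12}\delta^2).
$$

Take $\delta$ to be a small constant times $\kappa/m^6$, so that this is at most $\kappa^2$. With $\bar z=\Pi z$, we obtain $\|z-\bar z\|\le2\kappa$, and then

$$
\|\Sigma\nabla\tilde h(\bar z)+(z-\bar z)/\kappa\|\le3\kappa.
$$

For all $z_j'\in[0,1]$ we have $(z_j-\bar z_j)(\bar z_j-z_j')\ge0$. Thus $\bar z$ is a $3\kappa$-solution of $\tilde h$, and Lemma C.1 applies. The slack between $\gamma/2$ and $\gamma$ allows us to round the answer. ∎

**Proof of Corollary 3.3.** Membership in PPAD is known [6]. For hardness, take $\mathcal H$ from a type (a) instance and rotate both players' variables so that $b=\sqrt m\,e_1$. The cross term cancels in the following expression, and the quartic terms dominate:

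$$
\langle x,\nabla_x\mathcal H\rangle-\langle y,\nabla_y\mathcal H\rangle\ge1\qquad\text{if }\|(x,y)\|\ge3m. \tag{3}
$$

Restrict each coordinate to $[-3m-1,3m+1]$.

Consider a ridge term $\varphi(a)$ of $f$ or $q$. Cover the range of $a$ by a grid $a_j=a_0+j\tau$, $0\le j\le J$. Let $K-1$ bound the Lipschitz constant of $\varphi'$ there, and put

$$
c_j=K\tau-\varphi'(a_j)+\varphi'(a_{j-1})\in[\tau,2K\tau].
$$

Give the same player new variables $\xi_j\in[0,1]$, and replace $\varphi(a)$ by the quadratic

$$
\varphi'(a_0)a+\tfrac K2(a-a_0)^2+\sum_{j=1}^Jc_j\xi_j(a_j-a).
$$

At a $\gamma'$-solution on the resulting box, $|\xi_j-\mathbf 1_{a>a_j}|\le\gamma'/\tau^2$ whenever $|a-a_j|\ge\tau$. The derivative of the replacement in $a$ therefore telescopes to $\varphi'(a)+O(K\tau+JK\gamma'/\tau)$.

Choose $\tau$ and then $\gamma'$ to be small inverse polynomials. At every solution, the gradient in $(x,y)$ then matches $\nabla\mathcal H$ to any prescribed inverse-polynomial accuracy. Testing the solution inequalities against $(x,y)=0$ and using (3) gives $\|(x,y)\|<3m$. Each coordinate can then move by $\pm1$, so $\|\nabla\mathcal H\|\le\delta^3$.

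Finally, rescale the box to the unit cube, normalize and round the coefficients, and pad with dummy variables. The only cross monomial is $x_1y_1$. ∎

## D Proofs for Hard Hidden Games

Permute the outputs so that $A_{11}\ne0$, and put $c=1/A_{11}$. Since $V$ is a bijection and $k_F,k_G\ge2$, there is a point $(\bar u,\bar v)$ with

$$
V(\bar u,\bar v)=(e_2,e_2).
$$

Near this point, each player's loss equals its second output to first order, up to terms it does not control.

Let $\alpha>0$ be an inverse polynomial, to be chosen last. Define $\rho_F,\rho_G$, vanishing at $0$, by

$$
\rho_F'(s)=\frac{\partial_1I_1(\bar u+\alpha se_1)-\partial_1I_1(\bar u)}{\alpha},\qquad
\rho_G'(t)=c\,\frac{\partial_1I_3(\bar v+\alpha cte_1)-\partial_1I_3(\bar v)}{\alpha}.
$$

These derivatives vanish at $0$ and are $O(1)$-Lipschitz, uniformly in $\alpha$.

Write $\theta=(x,x')\in\mathbb R^m\times\mathbb R^{k_F-2}$ and $\phi=(y,y')\in\mathbb R^m\times\mathbb R^{k_G-2}$. With $f$ from Theorem 3.2, set

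$$
U_F(\theta)=f(x)-\rho_F(\langle b,x\rangle)+\tfrac12\|x'\|^2,\qquad U_G(\phi)=q(y)-\rho_G(\langle b,y\rangle)+\tfrac12\|y'\|^2.
$$

For some $C_0=O(m^2)$,

$$
\langle\theta,\nabla U_F(\theta)\rangle\ge\|x\|^4-O(m)\|x\|^2-2m\|x\|+\|x'\|^2\ge3\|\theta\|-C_0, \tag{4}
$$

and likewise for $U_G$. Put $R=2C_0+1$.

The game is unconstrained, so approximating $U_F$ on a ball is not enough. The next lemma also controls the network at infinity.

**Lemma D.1.** *There are a function $N_F$ and a bound $C_1=\mathrm{poly}(n)$, with $C_1$ independent of $\alpha$, such that:*

1. *$\|\nabla N_F-\nabla U_F\|\le\delta^3/8$ for $\|\theta\|\le R$;*
2. *$\langle\theta,\nabla N_F(\theta)\rangle\ge2\|\theta\|-C_0$ everywhere;*
3. *$\|\nabla N_F\|\le C_1$ and $|N_F-\langle\theta,\nabla N_F\rangle|\le C_1$ everywhere, and $\nabla N_F$ is $C_1$-Lipschitz.*

*For type (a), $N_F$ is a two-layer network of polynomial width with polynomially bounded weights. For type (b), it is such a network plus $\Psi(x)=\kappa\delta^2\tilde h(\Lambda x/\delta)$. There is also such a network $N_G$ satisfying 1–3 for $U_G$.*

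*Proof.* Apart from $\Psi$ in type (b), which we leave unchanged, $U_F$ is a ridge sum. Continue each ridge profile by its tangent lines outside an interval containing its arguments on the cube $\|\theta\|_\infty\le R+1$. The resulting function agrees with $U_F$ on that cube. Its gradient is bounded everywhere by some $K_1=\mathrm{poly}(n)$.

Add the term

$$
(K_1+3)\sqrt{\dim\theta}\,\sum_i\beta(\theta_i),\qquad\beta(0)=0,\quad\beta'(a)=\mathrm{sgn}(a)\min\big(1,(|a|-R)_+\big).
$$

It vanishes for $\|\theta\|_\infty\le R$. The inner product of its gradient with $\theta$ is always nonnegative, and is at least $(K_1+3)\|\theta\|$ when $\|\theta\|_\infty\ge R+1$. The sum therefore satisfies the final bound in (4) everywhere.

Each profile $\varphi$ now has a $K$-Lipschitz derivative, with $K=\mathrm{poly}(n)$, that is constant on each side of an interval $[a_0,a_J]$ of polynomial length. For $a_j=a_0+j\tau$, replace $\varphi$ by

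$$
\hat\varphi(a)=\varphi'(a_0)\,a+\tau\sum_{j=1}^J\big(\varphi'(a_j)-\varphi'(a_{j-1})\big)\,\psi\Big(\frac{a-a_j}\tau\Big).
$$

Since $|\psi'(s)-\mathbf 1_{s\ge0}|=O(e^{-|s|})$, telescoping gives $|\hat\varphi'-\varphi'|=O(K\tau)$ on all of $\mathbb R$. A small inverse-polynomial $\tau$ makes the total gradient error at most $\delta^3/8$ everywhere. This proves 1 and 2.

For 3, note that $\psi'$ and $\psi''$ are bounded. A unit $\psi(s)$ with $s=\langle w,\theta\rangle+w_0$ satisfies

$$
\psi(s)-\langle\theta,\nabla_\theta\psi(s)\rangle=\psi(s)-s\psi'(s)+w_0\psi'(s)=O(1+|w_0|).
$$

Summing over the units gives the bounds for the network. The term $\Psi$ satisfies them by Lemma C.1. ∎

**Proof of Theorem 3.4.** Define

$$
F(\theta)=\bar u+\big(\alpha\langle b,x\rangle,\ \alpha^2N_F(\theta),\ \alpha^2x'\big),\qquad
G(\phi)=\bar v+\big(\alpha c\langle b,y\rangle,\ \alpha^2N_G(\phi),\ \alpha^2y'\big).
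$$

Below, $p$ denotes a polynomial in $n$ that does not depend on $\alpha$.

*Step 1: there are no distant stationary points.* Let $w=(\theta,\phi)$ and $\Delta=(F-\bar u,G-\bar v)$. By Lemma D.1(3),

$$
(\nabla F\,\theta,\nabla G\,\phi)=\Delta-\Xi,\qquad\|\Xi\|\le2\alpha^2C_1.
$$

Split $V(F,G)$ into $(e_2,e_2)$ and the remainder. Strong monotonicity and Lemma D.1(2) give

$$
\begin{aligned}
\langle\theta,\nabla_\theta\mathcal L\rangle-\langle\phi,\nabla_\phi\mathcal L\rangle
&=\langle V(F,G),\Delta-\Xi\rangle\\
&\ge\alpha^2\big(\langle\theta,\nabla N_F\rangle+\langle\phi,\nabla N_G\rangle\big)+\mu\|\Delta\|^2-\ell\|\Delta\|\|\Xi\|\\
&\ge\alpha^2(2\|w\|-2C_0)-\ell^2C_1^2\alpha^4/\mu.
\end{aligned}
$$

For small $\alpha$, this is at least $\alpha^2\|w\|$ whenever $\|w\|\ge R$. So $\|\nabla\mathcal L\|\ge\alpha^2$ outside the ball of radius $R$. The field $(\nabla_\theta\mathcal L,-\nabla_\phi\mathcal L)$ points outward on the boundary, so Brouwer's theorem gives a stationary point inside.

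*Step 2: inside the ball, $\mathcal L$ simulates $\mathcal H$.* Let $\|w\|\le R$, $s=\langle b,x\rangle$ and $t=\langle b,y\rangle$. Then $F=\bar u+\alpha se_1+O(\alpha^2p)$ and $G=\bar v+\alpha cte_1+O(\alpha^2p)$. At $(F,G)$ we therefore have

$$
\begin{aligned}
\partial_{u_1}L&=\alpha(\rho_F'(s)+t)+O(\alpha^2p),&\partial_{u_2}L&=1+O(\alpha p),\\
-c\,\partial_{v_1}L&=\alpha(\rho_G'(t)-s)+O(\alpha^2p),&-\partial_{v_2}L&=1+O(\alpha p).
\end{aligned}
$$

By the chain rule,

$$
\begin{aligned}
\alpha^{-2}\nabla_x\mathcal L&=(\rho_F'(s)+t)\,b+\nabla_xN_F+O(\alpha p),\\
-\alpha^{-2}\nabla_y\mathcal L&=(\rho_G'(t)-s)\,b+\nabla_yN_G+O(\alpha p).
\end{aligned}
$$

Replace $N_F,N_G$ by $U_F,U_G$ using Lemma D.1(1). The $\rho$ terms cancel, leaving $\nabla_x\mathcal H$ and $-\nabla_y\mathcal H$. For small $\alpha$,

$$
\|\nabla\mathcal H(x,y)\|\le\alpha^{-2}\|\nabla\mathcal L(w)\|+\delta^3/2.
$$

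By Step 1 and Theorem 3.2, every $(\alpha^2\delta^3/4)$-stationary point of $\mathcal L$ yields a $\gamma$-solution of $h$.

*Step 3: singular values.* Replace the maps by $F(\theta/\alpha^2)$ and $G(\phi/\alpha^2)$. They remain $\mathrm{poly}(n)$-regular, and the tolerance becomes $\epsilon=\delta^3/4$. In each Jacobian, the rows other than the second are constant and mutually orthogonal. For small $\alpha$ they have norm at least $1$. This proves (2). The number of inputs is $d=O(n)$.

*Step 4: part (i).* For type (a), $F$ and $G$ are two-layer networks whose weights can be computed to any inverse-polynomial precision $\nu$. In particular, $(\bar u,\bar v)$ is found by the usual contraction iteration for a strongly monotone equation.

Round the weights to precision $\nu$, preserving the pairs $\psi(s)-\psi(-s)$ that compute linear outputs. Then (2) still holds. On the ball, values and Jacobians change by at most $\nu\,\mathrm{poly}(n)$. The bound on $\Xi$ persists up to the same error, because it was proved unit by unit.

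The function $(a,w_0)\mapsto a\psi'(a+w_0)$ has gradient $O(1+|w_0|)$. Hence $\langle\theta,\nabla N_F\rangle$ changes by at most $\nu\,\mathrm{poly}(n)(1+\|\theta\|)$, and likewise for $N_G$. The slack in Steps 1 and 2 absorbs these errors for small $\nu$. Fact 2.1(a) now proves (i).

*Step 5: part (ii).* For type (b), one query to $h$ evaluates both maps and both Jacobians. It remains to make the maps attain the saddle point $(u^*,v^*)$ of $L$.

Take the grid of mesh $1/\lceil2m/\gamma\rceil$ in $[0,1]^m$. The grid point nearest to an exact solution of $h$ is a $\gamma$-solution. Let $\chi:\mathbb R^m\to[0,1]$ be a sum of smooth bumps, one at each grid point that is a $\gamma$-solution. Each bump has height $1$ and radius one third of the mesh. One query at the nearest grid point evaluates $(\chi,\nabla\chi)$.

The affine outputs are surjective. We can therefore choose $\theta^*,\phi^*$ of polynomial norm such that $u^*-F(\theta^*)$ and $v^*-G(\phi^*)$ are multiples of $e_2$. Give each player $m$ more inputs, and define

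$$
F^+(\theta,\xi)=F(\theta)+\chi(\xi)\big(u^*-F(\theta^*)\big),\qquad G^+(\phi,\xi')=G(\phi)+\chi(\xi')\big(v^*-G(\phi^*)\big).
$$

These maps are $\mathrm{poly}(n)$-regular, have the same affine outputs as before, and attain $(u^*,v^*)$.

Consider an $\epsilon$-stationary point of the new game. If $\chi(\xi)>0$ or $\chi(\xi')>0$, the corresponding grid point is a $\gamma$-solution. Otherwise $(\theta,\phi)$ is $\epsilon$-stationary for $\mathcal L$, and Steps 1–3 give a $\gamma$-solution. Each query to the new maps costs $O(1)$ queries to $h$, so Fact 2.1(b) proves (ii). ∎

## E Proofs for Tractable Hidden Games

**Proof of Proposition 3.5.** Let $\epsilon'=\epsilon/\mathrm{poly}(B)$ be sufficiently small.

We use a standard descent bound. Let $\Phi$ be strongly convex and smooth with fixed constants, and suppose that $\|\nabla\Phi(F(0))\|=O(B)$. On the initial sublevel set of $\Phi\circ F$ we have $\|F\|=O(B)$. Within distance $1$ of that set, $\nabla(\Phi\circ F)$ has size and Lipschitz constant $O(B^2)$. Gradient descent from $0$ therefore stays in the sublevel set and finds an $\epsilon'$-stationary point in $\mathrm{poly}(B,1/\epsilon')$ steps. Applying this to $I_1\circ F$ and $I_3\circ G$ settles case 1.

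In cases 2 and 3, assume by symmetry that the hypothesis concerns $G$. For a closed convex set $\mathcal C$ containing $v_0=G(0)$, let

$$
\Phi_{\mathcal C}(u)=\max_{v\in\mathcal C}L(u,v).
$$

The maximizer is $(\ell/\mu)$-Lipschitz in $u$ and lies within $\|\nabla_vL(u,v_0)\|/\mu$ of $v_0$. By Danskin's theorem, the descent bound applies to $\Phi_{\mathcal C}$. It gives $\theta$ and $v=\arg\max_{\mathcal C}L(F(\theta),\cdot)$ with

$$
\|\nabla F(\theta)^\top\nabla_uL(F(\theta),v)\|\le\epsilon',\qquad\|v-v_0\|\le B',
$$

where $B'=O(B)$ does not depend on $\mathcal C$. It now suffices to find $\phi$ with

$$
\|G(\phi)-v\|\le B\epsilon',\qquad\|\nabla G(\phi)^\top\nabla_vL(F(\theta),v)\|=O(B\epsilon'). \tag{5}
$$

*Case 3.* Take $\mathcal C=\mathbb R^{k_G}$, so that $\nabla_vL(F(\theta),v)=0$. Find an $\epsilon'$-stationary point of $\frac12\|G-v\|^2$. The singular value bound gives (5).

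*Case 2.* First run gradient ascent on the scalar function $G$ from $0$. Stop at a point $\phi_+$ where $\|\nabla G\|\le\epsilon'$ or $G\ge v_0+B'$. Let the upper endpoint of $\mathcal C$ be $G(\phi_+)$ in the first event and $+\infty$ otherwise. Define $\phi_-$ and the lower endpoint in the same way by descent. Both runs take polynomially many steps.

Now compute $(\theta,v)$ for this interval $\mathcal C$. By construction, $v\in[G(\phi_-),G(\phi_+)]$. If $v$ is an endpoint of $\mathcal C$, the corresponding $\phi_\pm$ satisfies (5). Otherwise $\partial_vL(F(\theta),v)=0$, and bisection on the segment $[\phi_-,\phi_+]$ finds a point satisfying (5). ∎
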